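\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\numin}{\nu_{\min}}
\newcommand{\numax}{\nu_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qed}{\ensuremath{\square}}

\begin{document}

\title{Adaptive importance sampling along the path: exponential convergence
at a rate that does not depend on the chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive importance sampling for Markov chain expectations is known to
converge exponentially if every iteration uses sufficiently many
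replications. Both that number and the rate depend on the problem. A filtered
estimator, however, also allows the importance function to be changed while a
path is being simulated. It is shown that a suitable update after every
transition removes the dependence on the problem. For an interpolation model
with $p$ nodes on a general state space, each single path contracts an
explicit measure of the error by the factor $1-1/p$ in expectation, from any
initial estimate and for any kernel, rewards and discounts. The estimators are
unbiased, and the entire simulation has finite relative entropy with respect
to zero-variance sampling. On a finite state space the likelihood ratio
telescopes and, for terminal rewards, the rate is exact. For arbitrary linear
models a rate is obtained that depends on the dimension only, and the same is
achieved for the Perron-Frobenius eigenvalue problem.
\end{abstract}

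\section{Introduction}
That a Monte Carlo method can converge exponentially by learning its own
zero-variance measure was observed by Booth~\cite{booth}. Proofs were given by
Kollman et al~\cite{KBCP} for finite and by Baggerly et al~\cite{BCP} for
general state spaces, and Desai~\cite{desai} treated an eigenvalue problem.
Awad et al~\cite{AGR} identified the expectations for which a filtered
estimator has a Markov zero-variance measure, and Meester~\cite{meester}
extended exponential convergence to most of that class. In these algorithms
the importance function is frozen, $R$ paths are simulated from each of a
number of starting points, and a model is fitted to the averages. The theorem
in~\cite{meester} provides an $R_0$ and a $\theta>1$ such that the error is
$o(\theta^{-n})$ when $R\geq R_0$. The two constants depend on the problem,
through the tail of the path length and through a uniform law of large
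numbers.

A filtered estimator weights each reward with the likelihood ratio of the path
up to that reward, and nothing in its construction requires the importance
function to stay the same along the path. This suggests the question addressed
here. If it is allowed to change, can the rate of convergence per simulated
path be made \emph{independent of the chain}? A long path accumulates more
error in its likelihood ratio, but also offers more opportunities to learn. It
turns out that, for the right update, the two effects cancel. One path per
iteration then suffices, and the rate is determined by the dimension of the
model alone.

Updating at every transition is not new in itself. Ahamed et al~\cite{ABJ} do
so for finite chains by stochastic approximation, and show that the iterates
concentrate asymptotically near the zero-variance point; related schemes for
eigenvalues are in~\cite{BJK,CT}. On a finite state space the update used
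below is a Gauss-Seidel step, essentially the importance sampling version of
Todorov's Z-learning~\cite{todorov} with step size one. The closest analysis
is that of real-time dynamic programming~\cite{korf,BBS}, where the loss on a
path is charged to the decrease of a table of values. In this way Efroni et
al~\cite{efroni} bound the total regret by the number of states times the
squared horizon, for an optimistic initial table. The same bookkeeping is used
here, with a Bregman divergence as potential, as in mirror descent~\cite{NY}.
The new ingredient is an implicit update under which this potential telescopes
with no loss per transition, even when the basis functions overlap. As far as
is known, neither a chain-independent exponential rate nor the bound on the
total relative entropy has been obtained before.

Section~\ref{setup} recalls the expectations and the importance sampling
measures, and Section~\ref{alg} states the algorithm for models with
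nonnegative basis functions. The main theorem and its proof are in
Section~\ref{main}. Section~\ref{finite} contains exact formulas for finite
state spaces. In Section~\ref{linear} the sign restrictions on the model are
removed, and Section~\ref{eigen} deals with the eigenvalue problem.
Section~\ref{persp} returns to the Markov chain questions of Desai and
Glynn~\cite{DG} and discusses the scope of the results.

\section{Markov-process expectations and importance sampling measures}
\label{setup}
The notation is that of~\cite{meester}. Let $P$ be a transition kernel on a
Polish space $S$, let $K\subset S$ be measurable, $A=S\setminus K$, and
$\tau=\inf\{i\geq0: X_i\in K\}$. For measurable functions $s\geq0$ and
$\beta>0$ on $S\times S$, the quantity of interest is
\[
\mu(x)=\E_x\Big[\sum_{i=1}^\tau s_iB_i\Big],\qquad
s_i=s(X_{i-1},X_i),\quad B_i=\prod_{j=1}^i\beta(X_{j-1},X_j).
\]
It is supposed throughout that $0<\mu<\infty$ on $A$. Functions on $A$ are
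extended by zero on $K$, and $\|\cdot\|$ is the sup-norm on $A$. With
$P_\beta(x,\md y)=\beta(x,y)P(x,\md y)$ and
$h(x)=\int s(x,y)P_\beta(x,\md y)$, one has
\begin{equation}\label{inteq}
\mu=h+P_\beta\mu\quad\text{on $A$.}
\end{equation}

Call a measurable function $\nu$ \emph{admissible} if $\nu/\mu$ is bounded
away from zero and infinity on $A$. Then $g_\nu=h+P_\beta\nu$ is positive and
finite on $A$, and for $x\in A$ one defines
\begin{equation}\label{Qnu}
Q_\nu(x,\md y)=\frac{s(x,y)+\nu(y)}{g_\nu(x)}\,P_\beta(x,\md y),\qquad
l_\nu(x,y)=\frac{g_\nu(x)}{[s(x,y)+\nu(y)]\,\beta(x,y)}.
\end{equation}
The set where $s(x,y)+\nu(y)=0$ is the same for all admissible $\nu$ and is
never sampled, so the measures $Q_\nu(x,\cdot)$ are equivalent. The
zero-variance measure $\Q_{\mu,x}$ is the law of the chain with kernel $Q_\mu$,
started at $x$ and stopped at $\tau$.

\begin{ass}\label{term}
$\Q_{\mu,x}(\tau<\infty)=1$ for all $x\in A$.
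\end{ass}

Let $T=\sup_{x\in A}\E_{\mu,x}[\tau]$, where the expectation is under
$\Q_{\mu,x}$. The assumptions of~\cite{meester} imply $T<\infty$, by Lemma~3
of that paper, and hence Assumption~\ref{term}. No bounds on $s$, $\beta$ or
$\mu$ are needed here.

A small example shows how $T$ enters when $\nu$ is frozen. Let $A=\{1,2\}$,
$\beta=1$, and $P(x,y)=(1-1/T)/2$ for $x,y\in A$, with a single reward $1$ upon
absorption, so that $\mu=1$. For $\nu=(1+\delta,1-\delta)$ one finds $g_\nu=1$,
and the estimator is $\prod_{0<i<\tau}\nu(X_i)^{-1}$. Its second moment under
$Q_\nu$ equals
\begin{equation}\label{example}
\frac1T\sum_{k=0}^\infty\Big(\frac{1-1/T}{1-\delta^2}\Big)^k,
\end{equation}
which is infinite as soon as $\delta^2\geq1/T$.

\section{Adaptive importance sampling along the path}
\label{alg}
As in~\cite{BCP,meester}, a finite-dimensional model containing $\mu$ is
given. For measurable functions $b_1,\ldots,b_p$ on $A$, write
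$\nu_\alpha=\sum_j\alpha_jb_j$, and abbreviate the objects in~\eqref{Qnu} for
$\nu=\nu_\alpha$ to $g_\alpha$, $Q_\alpha$ and $l_\alpha$. Until
Section~\ref{linear} the model is taken to be positive.

\begin{ass}\label{model}
The $b_j$ are nonnegative, and $\mu=\nu_{\alpha^*}$ for some
$\alpha^*\in(0,\infty)^p$.
\end{ass}

Every $\nu_\alpha$ with $\alpha\in(0,\infty)^p$ is then admissible. The model
is called an \emph{interpolation model} if there are nodes
$\xi_1,\ldots,\xi_p\in A$ with $b_j(\xi_k)=0$ for $j\neq k$. Examples are the
indicators of the points of a finite set $A$, the indicators of a partition,
and the hat functions of a triangulation. Each of these may be multiplied by a
fixed positive function.

Suppose that the path is at $x\in A$ and the current parameter is $\alpha$.
The new parameter $\alpha'=U(\alpha,x)$ is determined by
\begin{equation}\label{update}
\frac1{\alpha_j'}=\frac1{\alpha_j}
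+b_j(x)\Big(\frac1{g_{\alpha'}(x)}-\frac1{\nu_\alpha(x)}\Big),
\qquad j=1,\ldots,p.
\end{equation}
Note that $\alpha'$ also appears on the right. The system amounts to one
scalar equation. Put
\begin{equation}\label{alphaz}
w_j=\frac{\alpha_jb_j(x)}{\nu_\alpha(x)},\qquad
\alpha_j(z)=\frac{\alpha_j}{1-w_j+w_jz}\quad(z>0),
\end{equation}
so that $w_j\geq0$ and $\sum_jw_j=1$. Then \eqref{update} says that
$\alpha'=\alpha(z)$, where
\begin{equation}\label{root}
z\,g_{\alpha(z)}(x)=\nu_\alpha(x).
\end{equation}

\begin{lemma}\label{solvable}
Either \eqref{root} has exactly one positive root, or every $z>0$ is a root.
\end{lemma}
\textbf{Proof.}
Let $a_0=h(x)/\nu_\alpha(x)$, $a_j=\alpha_j(P_\beta b_j)(x)/\nu_\alpha(x)$ and
$\rho_j=\alpha_j^*/\alpha_j$. Equation~\eqref{root} reads
\[
G(z):=a_0z+\sum_{j=1}^p\frac{a_jz}{1-w_j+w_jz}=1,
\]
and \eqref{inteq} gives
\begin{equation}\label{balance}
\sum_{j=1}^pw_j\rho_j=a_0+\sum_{j=1}^pa_j\rho_j .
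\end{equation}
If $w_k=1$ for some $k$, then $G$ is affine with intercept $a_k$.
By~\eqref{balance}, either its slope is positive and $a_k<1$, or its slope is
zero and $a_k=1$.

Now let all $w_j<1$. Then $G(0)=0$, and $G$ is strictly increasing because
some coefficient is positive. If $a_0>0$, or if $a_j>0=w_j$ for some $j$, then
$G$ is unbounded. Otherwise its limit is the sum of the numbers $a_j/w_j$ over
the $j$ with $w_j>0$. By~\eqref{balance} a weighted average of these numbers
equals one, with all weights less than one, so their sum exceeds one.~\qed

\medskip
In the second case of the lemma take $z=1$. The map $U$ is measurable, since
$G$ is continuous in $z$ and measurable in $(\alpha,x)$. Starting from any
$\alpha^{(0)}\in(0,\infty)^p$, iteration $n=1,2,\ldots$ consists of a single
path:
\begin{enumerate}[label=\bf\arabic*.]
\item Choose a starting point $x_n\in A$. Set $X_0=x_n$ and
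$\alpha^{[0]}=\alpha^{(n-1)}$.
\item For $i=0,1,\ldots$, as long as $X_i\in A$: set
$\alpha^{[i+1]}=U(\alpha^{[i]},X_i)$ and draw $X_{i+1}$ from
$Q_{\alpha^{[i+1]}}(X_i,\cdot)$.
\item Set $\alpha^{(n)}=\alpha^{[\tau]}$ and $\mu^{(n)}=\nu_{\alpha^{(n)}}$,
and record the filtered estimator
\[
Y_n=\sum_{i=1}^\tau s_iB_iL_i,\qquad
L_i=\prod_{j=1}^il_{\alpha^{[j]}}(X_{j-1},X_j).
\]
\end{enumerate}
The choice in step~1 may depend on the past and may be randomized.

\section{The exponential convergence theorem}
\label{main}
Relative errors are measured with the convex function
\[
\psi(r)=r-1-\log r,
\]
which vanishes only at $r=1$ and satisfies
\begin{equation}\label{psilow}
\psi(r)\geq\frac{(r-1)^2}{2\max(1,r)}.
\end{equation}
Let $r_\alpha=\mu/\nu_\alpha$ on $A$ and, as an exception to the convention
above, $r_\alpha=1$ on $K$. The potential is the Itakura-Saito divergence
\begin{equation}\label{defD}
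D(\alpha)=\sum_{j=1}^p\psi(\alpha_j^*/\alpha_j),\qquad D_n=D(\alpha^{(n)}).
\end{equation}
Let $\tau_n$ be the length of the $n$th path and $\G_n$ the history up to the
end of that path. Let $H_n$ be the relative entropy, with respect to
$\Q_{\mu,x_n}$, of the conditional law of the $n$th path given $\G_{n-1}$ and
$x_n$.

\begin{theorem}\label{mainthm}
Under Assumptions~\ref{term} and~\ref{model}, the following holds for every
$\alpha^{(0)}$.
\begin{enumerate}[label=\bf\alph*]
\item For any choice of starting points, all paths terminate a.s.,
$\E[Y_n\mid\G_{n-1},x_n]=\mu(x_n)$, $\E[\psi(Y_n/\mu(x_n))]\leq\E[H_n]$, and
\[
\sum_{n=1}^\infty\E\Big[H_n+\psi\Big(\frac{\mu(x_n)}{\mu^{(n-1)}(x_n)}\Big)\Big]
\leq D_0 .
\]
\item For any choice of starting points,
$\E[\tau_1+\cdots+\tau_n]\leq2T(n\log2+D_0)$.
\item For an interpolation model, with each $x_n$ drawn uniformly from the
nodes, independently of the past,
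\[
\E\big\|\psi(\mu/\mu^{(n)})\big\|\leq\E[D_n]\leq\Big(1-\frac1p\Big)^nD_0,
\qquad
\sum_{k\geq n}\E[H_k]\leq\Big(1-\frac1p\Big)^nD_0 .
\]
Moreover, $\theta^n\|\mu^{(n)}/\mu-1\|\to0$ and
$\theta^n(Y_n/\mu(x_n)-1)\to0$ a.s., for every $\theta>1$ with
$\theta^2(1-1/p)<1$.
\end{enumerate}
\end{theorem}

Overestimates are cheap: in an interpolation model, $\mu\leq\mu^{(0)}\leq M\mu$
implies $D_0\leq p\log M$. Suppose, for instance, that $\mu$ is a rare event
probability with infimum $\mu_{\min}$, and that $\mu^{(0)}=1$. Then relative
accuracy $\epsilon\leq1/2$ at all states is reached, with any fixed confidence,
after an expected number of $O(pT\log(p/(\epsilon\mu_{\min})))$ transitions.

The proof has two ingredients. The first is a supermartingale inequality for
one path, valid for any update that satisfies two conditions. The second is the
verification of these conditions for~\eqref{update}.

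\subsection{A supermartingale along the path}

\begin{theorem}\label{onepath}
Let Assumption~\ref{term} hold. Let $\{\nu_\alpha\}$ be a measurable family of
admissible functions, $U$ a measurable update rule, and $D$ a finite measurable
function of $\alpha$. Suppose that for all $\alpha$ and $x\in A$, with
$\alpha'=U(\alpha,x)$,
\begin{enumerate}[label=\bf\Alph*]
\item $\psi(r_\alpha(x))\leq D(\alpha)$;
\item $D(\alpha')-\psi\big(\mu(x)/g_{\alpha'}(x)\big)\leq
D(\alpha)-\psi(r_\alpha(x))$.
\end{enumerate}
Generate one path by step~2, from $X_0=x$ and $\alpha^{[0]}=\alpha$. Then
$\tau<\infty$ a.s., and the relative entropy $H$ of the law of the path with
respect to $\Q_{\mu,x}$ satisfies
\begin{equation}\label{budget}
\E[D(\alpha^{[\tau]})]+H\leq D(\alpha)-\psi(r_\alpha(x)).
\end{equation}
The filtered estimator $Y$ satisfies $\E[Y]=\mu(x)$ and
$\E[\psi(Y/\mu(x))]\leq H$. Finally, $\E[\tau]\leq2T(H+\log2)$.
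\end{theorem}

\textbf{Proof.}
All processes are stopped at $\tau$, and $\F_i$ is generated by
$X_0,\ldots,X_i$. On $\{i<\tau\}$ the function $\nu=\nu_{\alpha^{[i+1]}}$ is
$\F_i$-measurable. Define
\begin{equation}\label{rtilde}
m_i=\frac{\mu(X_i)}{g_\nu(X_i)},\qquad
\tilde r_{i+1}=\frac{s_{i+1}+\mu(X_{i+1})}{s_{i+1}+\nu(X_{i+1})},\qquad
\lambda_{i+1}=\frac{\tilde r_{i+1}}{m_i}.
\end{equation}
By~\eqref{Qnu}, $\lambda_{i+1}=(l_\nu/l_\mu)(X_i,X_{i+1})$ is the density of
$Q_\mu(X_i,\cdot)$ with respect to $Q_\nu(X_i,\cdot)$, evaluated at $X_{i+1}$.
So $\E[\lambda_{i+1}\mid\F_i]=1$, and $\Lambda_i=\lambda_1\cdots\lambda_i$ is
the density on $\F_i$ of $\Q_{\mu,x}$ with respect to the law of the path. The
quantity $k_i=\E[-\log\lambda_{i+1}\mid\F_i]$ is finite because $\nu$ is
admissible. For every $\F_i$-measurable $c>0$, the definition of $\psi$ gives
\begin{equation}\label{shift}
\E[\psi(c\lambda_{i+1})\mid\F_i]=\psi(c)+k_i .
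\end{equation}

Let $V_i=D(\alpha^{[i]})-\psi(r_{\alpha^{[i]}}(X_i))$, which is nonnegative by
condition~\textbf{A}. Since $\tilde r_{i+1}$ lies between $1$ and
$r_{\alpha^{[i+1]}}(X_{i+1})$, one has
$\psi(\tilde r_{i+1})\leq\psi(r_{\alpha^{[i+1]}}(X_{i+1}))$.
Using~\eqref{shift} with $c=m_i$, and then condition~\textbf{B},
\[
\E[V_{i+1}\mid\F_i]\leq D(\alpha^{[i+1]})-\psi(m_i)-k_i\leq V_i-k_i
\qquad\text{on $\{i<\tau\}$.}
\]
Together with \eqref{shift} for $c=\Lambda_i$, this shows that
\begin{equation}\label{super}
V_i+\psi(\Lambda_i)\quad\text{is a nonnegative supermartingale starting at
$V_0$.}
\end{equation}

Let $q_i$ and $q_i^*$ be the probabilities of $\{\tau>i\}$ under the law of the
path and under $\Q_{\mu,x}$, so that $q_i^*=\E[\Lambda_i;\tau>i]$. If $q_i>0$,
Jensen's inequality and \eqref{super} give
\[
q_i\,\psi(q_i^*/q_i)\leq\E[\psi(\Lambda_i);\tau>i]\leq V_0 .
\]
By Assumption~\ref{term}, $q_i^*\to0$. As $\psi(0+)=\infty$, the decreasing
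sequence $q_i$ must tend to zero as well, so $\tau<\infty$ a.s. It follows that
$\E[\Lambda_\tau]=\sum_i\Q_{\mu,x}(\tau=i)=1$, whence
$\Lambda_i=\E[\Lambda_\tau\mid\F_i]$ and
\[
H=\E[-\log\Lambda_\tau]=\E[\psi(\Lambda_\tau)].
\]
Since $V_\tau=D(\alpha^{[\tau]})$, Fatou's lemma applied to~\eqref{super}
yields~\eqref{budget}.

For the estimator, let $L_i^\mu=\prod_{j\leq i}l_\mu(X_{j-1},X_j)$, so that
$L_i=L_i^\mu\Lambda_i$. For $i\leq\tau$ put
\[
c_i=s_iB_iL_i^\mu/\mu(x),\qquad u_i=\mu(X_i)B_iL_i^\mu/\mu(x),
\]
and put $c_i=0$ for $i>\tau$. From~\eqref{Qnu} and $g_\mu=\mu$ one obtains
$u_{i-1}=c_i+u_i$. As $u_0=1$ and $u_\tau=0$, the $c_i$ sum to one. They are
nonnegative and adapted, and $Y/\mu(x)=\sum_ic_i\Lambda_i$. Therefore
$\E[Y/\mu(x)]=\sum_i\E[c_i\Lambda_\tau]=1$ and, by two applications of Jensen's
inequality,
\[
\E[\psi(Y/\mu(x))]\leq\sum_i\E[c_i\psi(\Lambda_i)]
\leq\sum_i\E[c_i\psi(\Lambda_\tau)]=H .
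\]

For the last claim assume $T<\infty$. The inequality
$\tau^k\leq k!\sum_{0\leq i_1\leq\cdots\leq i_k}\mathbf 1_{\{i_k<\tau\}}$ and
the Markov property give $\E_{\mu,x}[\tau^k]\leq k!\,T^k$. Hence
$\E[\Lambda_\tau\me^{\tau/(2T)}]=\E_{\mu,x}[\me^{\tau/(2T)}]\leq2$, and Jensen's
inequality gives $\E[\tau]/(2T)-H\leq\log2$.~\qed

\subsection{The effect of one update}

\begin{lemma}\label{onestep}
Under Assumption~\ref{model}, with $\alpha(z)$ as in~\eqref{alphaz} and $D$ as
in~\eqref{defD},
\begin{equation}\label{key}
D(\alpha(z))-D(\alpha)\leq\psi(z\,r_\alpha(x))-\psi(r_\alpha(x))
\qquad\text{for all $z>0$.}
\end{equation}
Consequently, conditions \textbf{A} and \textbf{B} hold.
\end{lemma}
\textbf{Proof.}
Passing from $\alpha$ to $\alpha(z)$ multiplies $\rho_j=\alpha_j^*/\alpha_j$ by
$1-w_j+w_jz$. Also $\sum_jw_j\rho_j=r_\alpha(x)$, and
$\log(1-w_j+w_jz)\geq w_j\log z$ by concavity. So
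\[
D(\alpha(z))-D(\alpha)=(z-1)r_\alpha(x)-\sum_j\log(1-w_j+w_jz)
\leq(z-1)r_\alpha(x)-\log z,
\]
which is~\eqref{key}. Taking $z=1/r_\alpha(x)$ and using $D\geq0$ gives
\textbf{A}. A root of~\eqref{root} satisfies
$z\,r_\alpha(x)=\mu(x)/g_{\alpha(z)}(x)$, which gives \textbf{B}.~\qed

\subsection{Proof of the convergence theorem}
By Lemma~\ref{onestep}, Theorem~\ref{onepath} applies to the $n$th path,
conditionally on $\G_{n-1}$ and $x_n$. This gives termination, the statements
on $Y_n$ in part~\textbf{a}, and
\begin{equation}\label{drift}
\E[D_n\mid\G_{n-1},x_n]+H_n\leq D_{n-1}-\psi(r_{\alpha^{(n-1)}}(x_n)).
\end{equation}
Taking expectations and summing over $n$ completes part~\textbf{a}.
Part~\textbf{b} follows by summing $\E[\tau_n]\leq2T(\E[H_n]+\log2)$.

In an interpolation model $r_\alpha(\xi_j)=\alpha_j^*/\alpha_j$, so the average
of $\psi(r_\alpha)$ over the nodes is $D(\alpha)/p$. Then \eqref{drift} gives
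\begin{equation}\label{contract}
\E[D_n+H_n\mid\G_{n-1}]\leq(1-1/p)D_{n-1}.
\end{equation}
Summing \eqref{drift} from $n+1$ onwards gives $\sum_{k>n}\E[H_k]\leq\E[D_n]$.
With condition~\textbf{A}, the two displayed bounds of part~\textbf{c} follow.
They imply that
\[
\sum_n\theta^{2n}\Big(\big\|\psi(\mu/\mu^{(n)})\big\|
+\psi(Y_n/\mu(x_n))\Big)
\]
has finite expectation. Its terms tend to zero a.s., and \eqref{psilow} yields
the remaining claims.~\qed

\section{Finite state spaces: exact formulas}
\label{finite}
Let $A$ have $p$ points and let the $b_j$ be their indicators. The update at
$x$ then changes only the value at $x$, in such a way that
$\nu'(x)=g_{\nu'}(x)$:
\begin{equation}\label{GS}
\nu'(x)=\frac{h(x)+\sum_{y\neq x}P_\beta(x,y)\nu(y)}{1-P_\beta(x,x)}.
\end{equation}
The denominator is positive, since $P_\beta(x,x)\leq Q_\mu(x,x)<1$ by
Assumption~\ref{term}. Along a path write $\nu_i=\nu_{\alpha^{[i]}}$,
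$r_i=r_{\alpha^{[i]}}$ and $\Pi_i=\prod_{y\in A}\nu_i(y)$. The rewards are
called \emph{terminal} if $s=0$ on $A\times A$, as is the case for hitting
probabilities.

\begin{theorem}\label{exact}
Let $A$ be finite, with the model of indicators, and let Assumption~\ref{term}
hold.
\begin{enumerate}[label=\bf\alph*]
\item The estimator $Y$ of a path from $x$ is a convex combination of the
numbers $\nu_0(x)\Pi_i/\Pi_0$, $1\leq i\leq\tau$. For terminal rewards,
\[
Y=\nu_0(x)\prod_{y\in A}\frac{\nu_\tau(y)}{\nu_0(y)}.
\]
In all cases $|\log(Y/\mu(x))|\leq(2p-1)\,\|\log(\nu_0/\mu)\|$.
\item With independent uniform starting points,
\[
\E\sum_{y\in A}\Big|\frac{\mu(y)}{\mu^{(n)}(y)}-1\Big|\leq
\Big(1-\frac1p\Big)^n\sum_{y\in A}\Big|\frac{\mu(y)}{\mu^{(0)}(y)}-1\Big| .
\]
Equality holds if the rewards are terminal and either $\mu^{(0)}\geq\mu$ or
$\mu^{(0)}\leq\mu$.
\end{enumerate}
\end{theorem}

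Thus, for terminal rewards, a chain that is absorbed in one step and a chain
that wanders for a very long time are learned at exactly the same speed per
path. In the example leading to~\eqref{example}, part~\textbf{a} bounds the
error of the estimator by $O(\delta)$ on every path, uniformly in $T$.

\medskip
\textbf{Proof.}
By~\eqref{GS},
$g_{\nu_j}(X_{j-1})=\nu_j(X_{j-1})=\nu_{j-1}(X_{j-1})\Pi_j/\Pi_{j-1}$.
Substituting in~\eqref{Qnu}, with $v_j=\nu_j(X_j)/(s_j+\nu_j(X_j))$, one obtains
\[
s_iB_iL_i=s_i\,\frac{\Pi_i}{\Pi_0}
\prod_{j=1}^i\frac{\nu_{j-1}(X_{j-1})}{s_j+\nu_j(X_j)}
=v_1\cdots v_{i-1}(1-v_i)\;\nu_0(x)\frac{\Pi_i}{\Pi_0}.
\]
The weights sum to one because $v_\tau=0$. For terminal rewards $v_j=1$ for
$j<\tau$, so only the last weight remains. Formula~\eqref{GS} is monotone in
$\nu$ and leaves $\mu$ fixed, so it preserves the bound $\nu\leq c\mu$ if
$c\geq1$, and the bound $\nu\geq c\mu$ if $c\leq1$. The last claim of
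part~\textbf{a} now follows from
$\nu_0(x)\Pi_i/\Pi_0=\nu_i(x)\prod_{y\neq x}\nu_i(y)/\nu_0(y)$.

For part~\textbf{b} let $W_i=\sum_{y\in A\setminus\{X_i\}}|r_i(y)-1|$, a bounded
process. For $i<\tau$,
\[
W_{i+1}-W_i=|r_{i+1}(X_i)-1|-|r_{i+1}(X_{i+1})-1| .
\]
In the notation of~\eqref{rtilde},
$r_{i+1}(X_i)=m_i=\E[\tilde r_{i+1}\mid\F_i]$ and
$|\tilde r_{i+1}-1|\leq|r_{i+1}(X_{i+1})-1|$. So $W$ is a supermartingale. Under
the additional conditions $\tilde r_{i+1}=r_{i+1}(X_{i+1})$ and $r_i-1$ has a
fixed sign, so $W$ is a martingale. Optional stopping gives
\[
\E\sum_{y\in A}|r_\tau(y)-1|\leq\sum_{y\in A\setminus\{x\}}|r_0(y)-1|,
\]
with equality in the martingale case. It remains to average over $x$ and
iterate.~\qed

\section{Arbitrary linear models}
\label{linear}
In this section Assumption~\ref{model} is replaced by the following, in which
basis functions and coefficients may have either sign.

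\begin{ass}\label{linmodel}
The $b_j$ are linearly independent, $\mu=\nu_{\alpha^*}$ for some
$\alpha^*\in\R^p$, and $\|b_j/\mu\|<\infty$ for all $j$.
\end{ass}

This covers the regression model of~\cite{meester} with bounded basis
functions, since $\mu$ is bounded away from zero there. The offset is counted
as a basis function, and if the constants are included too, $\mu^{(0)}=1$ is an
admissible initial estimate.

Let $b=(b_1,\ldots,b_p)$ and $\C=\{\alpha:\nu_\alpha\geq0\}$. This is a closed
convex cone containing no line, and its interior consists of the $\alpha$ for
which $\nu_\alpha$ is admissible. Every $b(x)$ lies in the dual cone $\C^*$. The
reciprocals in~\eqref{update} form the negative gradient of the barrier
$-\sum_j\log\alpha_j$ of the orthant, and the idea is to use a barrier for $\C$
instead.

A \emph{$p$-normal barrier} for $\C$ is a convex $C^3$ function $F$ on the
interior of $\C$ that tends to infinity at the boundary and satisfies
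\[
F(t\alpha)=F(\alpha)-p\log t,\qquad
|F'''(\alpha)[v,v,v]|\leq2|v|_\alpha^3,
\]
where $|v|_\alpha^2=F''(\alpha)[v,v]$. Every closed convex cone in $\R^p$ that
has interior points and contains no line has such a
barrier~\cite{hildebrand,fox}. The following facts are
from~\cite[Chapter~2]{NN}.
\begin{enumerate}[label=(F\arabic*)]
\item The function $F_*(u)=\sup_\alpha[-\ip{u}{\alpha}-F(\alpha)]$ is a
$p$-normal barrier for $\C^*$. The maps $-\nabla F$ and $-\nabla F_*$ are
mutually inverse bijections between the interiors of $\C$ and $\C^*$.
\item If $|v|_\alpha<1$, then $\alpha+v$ is in the interior of $\C$.
\item If $v\in\C$, then $|v|_\alpha\leq-\ip{\nabla F(\alpha)}{v}$. Moreover,
$-\ip{\nabla F(\alpha)}{\alpha}=p$.
\end{enumerate}

Fix such an $F$. For $\alpha$ in the interior of $\C$ and $x\in A$, let
$u=-\nabla F(\alpha)$ and $v=b(x)/\nu_\alpha(x)$. By (F3) for $F_*$, the local
norm of $v$ at $u$ is at most $\ip{\alpha}{v}=1$. Since also $v\in\C^*$, (F2)
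shows that
\begin{equation}\label{ray}
u+tv\text{ is in the interior of $\C^*$ for all $t>-1$.}
\end{equation}
Definitions \eqref{alphaz} and \eqref{defD} are now replaced by
\begin{align}
\alpha(z)&=-\nabla F_*\big(u+\tfrac12(z-1)v\big),\qquad z\geq0,\notag\\
D(\alpha)&=2\big[F(\alpha^*)-F(\alpha)
-\ip{\nabla F(\alpha)}{\alpha^*-\alpha}\big]\label{bregman}\\
&=2\big[F(\alpha^*)+F_*(u)+\ip{u}{\alpha^*}\big].\notag
\end{align}
By convexity $D\geq0$. The update is $U(\alpha,x)=\alpha(z)$, with $z$ the
smallest positive root of~\eqref{root}.

\begin{lemma}\label{barrierstep}
Under Assumption~\ref{linmodel} this root exists, and conditions \textbf{A} and
\textbf{B} hold.
\end{lemma}
\textbf{Proof.}
Letting $t\downarrow-1$ in~\eqref{ray} and pairing with $\alpha^*$ shows that
$\|r_\alpha\|\leq\ip{u}{\alpha^*}$ for every interior $\alpha$. Applied to
$\alpha(z)$, this gives $\nu_{\alpha(z)}\geq\mu/m(z)$, where
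$m(z)=\ip{u}{\alpha^*}+\frac12(z-1)r_\alpha(x)$. For $z$ so large that
$m(z)\geq1$, equation~\eqref{inteq} implies
\[
\frac{z\,g_{\alpha(z)}(x)}{\nu_\alpha(x)}\geq\frac{z\,r_\alpha(x)}{m(z)} .
\]
The right side tends to $2$ as $z\to\infty$. The left side is continuous on
$[0,\infty)$ and vanishes at zero. So a smallest positive root exists, and it is
measurable in $(\alpha,x)$.

Let $\phi(t)=F_*(u+tv)$ for $t>-1$. Then $\phi'(0)=-1$, and
$\phi''\leq(\phi')^2$ by (F3). So $\me^{-\phi}$ is convex, and
$\phi(t)-\phi(0)\leq-\log(1+t)$. Therefore
\[
D(\alpha(z))-D(\alpha)\leq(z-1)r_\alpha(x)-2\log\frac{1+z}2
\leq(z-1)r_\alpha(x)-\log z .
\]
This is~\eqref{key}, and the two conditions follow as in
Lemma~\ref{onestep}.~\qed

\medskip
The role of the nodes is taken over by an optimal design. The Kiefer-Wolfowitz
theorem~\cite{KW} states that a compact set $\mathcal V$ spanning $\R^p$ carries
a finitely supported probability measure $\pi$ such that
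$\sup_{v\in\mathcal V}\ip{v}{a}^2\leq p\int\ip{v}{a}^2\,\pi(\md v)$ for all $a$.
Apply it to the closure of $\{b(x)/\nu_\alpha(x):x\in A\}$, and move the support
points slightly so that they lie in the set itself. This gives a probability
measure $\pi_\alpha$ on $A$ with
\begin{equation}\label{design}
\|\nu_a/\nu_\alpha\|^2\leq2p\int(\nu_a/\nu_\alpha)^2\,\md\pi_\alpha
\qquad\text{for all $a\in\R^p$,}
\end{equation}
even with $3p/2$ in place of $2p$. The same measure then
satisfies~\eqref{design} on a neighborhood of $\alpha$. Countably many designs
therefore suffice, and $\pi_\alpha$ can be chosen measurably in $\alpha$.
Neither $F$ nor $\pi_\alpha$ involves the chain or $\alpha^*$.

\begin{theorem}\label{linthm}
Let Assumptions~\ref{term} and~\ref{linmodel} hold, and let $\mu^{(0)}$ be any
admissible function in the model. With the update and the potential of this
section, parts \textbf{a} and \textbf{b} of Theorem~\ref{mainthm} remain valid.
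Let $x_n$ be drawn from $\pi_{\alpha^{(n-1)}}$ and put $\gamma=1/(12p^3)$. Then
\[
\theta^n\,\|\mu^{(n)}/\mu-1\|\to0\quad\text{a.s., for every $\theta>1$ with
$\theta^2(1-\gamma)<1$.}
\]
Moreover, for $\epsilon>0$, with probability at least $1-2\epsilon$,
\[
\big\|\psi(\mu/\mu^{(n)})\big\|\leq
\frac{D_0}{\epsilon}\,(1-\gamma)^{\,n-24pD_0/\epsilon}\qquad\text{for all $n$.}
\]
\end{theorem}
\textbf{Proof.}
By Lemma~\ref{barrierstep}, Theorem~\ref{onepath} applies and \eqref{drift}
holds, which proves the first claim. Fix $\alpha$, and let $a=\alpha^*-\alpha$
and $\delta=\|r_\alpha-1\|=\|\nu_a/\nu_\alpha\|$. From~\eqref{psilow}
and~\eqref{design},
\begin{equation}\label{gain}
\int\psi(r_\alpha)\,\md\pi_\alpha\geq\frac{\delta^2}{4p(1+\delta)} .
\end{equation}
For $\delta\geq1/2$ this is at least $1/(24p)=\gamma p^2/2$.

Suppose $\delta<1/2$. For $t\in[0,1]$ let $\alpha_t=\alpha+ta$ and
$c=\delta/(1-t/2)$. Then $|\nu_a|\leq\delta\nu_\alpha\leq c\,\nu_{\alpha_t}$, so
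both $c\alpha_t+a$ and $c\alpha_t-a$ are in $\C$. By the triangle inequality and
(F3),
\[
2|a|_{\alpha_t}\leq|c\alpha_t+a|_{\alpha_t}+|c\alpha_t-a|_{\alpha_t}\leq2cp .
\]
Taylor's formula applied to~\eqref{bregman} gives
\[
D(\alpha)=2\int_0^1(1-t)\,|a|_{\alpha_t}^2\,\md t
\leq2p^2\delta^2\int_0^1\frac{1-t}{(1-t/2)^2}\,\md t\leq2p^2\delta^2 .
\]
So \eqref{gain} is at least $\delta^2/(6p)\geq\gamma D(\alpha)$. Combining the
two cases with~\eqref{drift},
\[
\E[D_n\mid\G_{n-1}]\leq D_{n-1}-\gamma\min(D_{n-1},p^2/2).
\]
Let $N_n$ be the number of indices $0\leq k<n$ with $D_k>p^2/2$. The last
inequality shows that $\E[N_\infty]\leq24pD_0$, and that
$(1-\gamma)^{N_n-n}D_n$ is a nonnegative supermartingale. Hence
$D_n=O((1-\gamma)^n)$ a.s., and the convergence follows from
condition~\textbf{A} and~\eqref{psilow}. Markov's inequality for $N_\infty$ and
the maximal inequality for the supermartingale give the final claim.~\qed

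\section{An eigenvalue problem}
\label{eigen}
Let $P$ be an irreducible substochastic matrix on $\{0,1,\ldots,d\}$, with
$d\geq2$. Write its Perron-Frobenius eigenvalue as $\me^{-\eta^*}$, and let
$\mu^*$ be the right eigenvector with $\mu^*(0)=1$. If $\eta^*$ were known,
finding $\mu^*$ would be a terminal reward problem with $K=\{0\}$ and
$\beta=\me^{\eta^*}$, and Theorem~\ref{exact} would give the rate $1-1/d$.
Desai's algorithm~\cite{desai} estimates $\eta^*$ as well, and converges
exponentially for sufficiently many replications~\cite[Theorem~3]{meester}. It
is shown here that the rate $1-1/d$ per path can be retained when $\eta^*$ is
unknown. The device is to store, for each state, a tangent line in the variable
$\eta$ instead of a single value.

Let $P_{\min}$ be the smallest positive entry of $P$, and put
$\numin=P_{\min}^d$ and $\numax=1/\numin$. Since $\eta^*\geq0$, one has
$\mu^*(x)\geq P_{\min}\mu^*(y)$ whenever $P(x,y)>0$. So
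$\numin\leq\mu^*\leq\numax$.

The algorithm keeps a number $\hat\eta$ and affine functions
$\ell_0,\ldots,\ell_d$ with slopes $t_x\geq0$, where $\ell_0\equiv0$. The current
estimate of $\mu^*(x)$ is $\nu(x)=\exp\ell_x(\hat\eta)$. Whenever
$\nu(x)\leq\numin$, the function $\ell_x$ is at once \emph{reset} to the
constant $\log\numin$. Define
\[
G_x(\eta)=\frac{\sum_{y\neq x}P(x,y)\exp\ell_y(\eta)}{\me^{-\eta}-P(x,x)},
\]
with $G_x(\eta)=\infty$ if the denominator is not positive. Where it is finite,
$\log G_x$ is increasing and convex. To \emph{lower} $\hat\eta$ until a
condition holds means to decrease it continuously, performing resets along the
way; nothing is done if the condition already holds.

Initially $\ell_x\equiv\log\numin$ for $x\neq0$, and $\hat\eta$ is the root of
$G_0(\eta)=1$. Each iteration is one path:
\begin{enumerate}[label=\bf\arabic*.]
\item Draw $x$ uniformly from $\{1,\ldots,d\}$.
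\item Lower $\hat\eta$ until $G_x(\hat\eta)\leq\numax$. Then replace $\ell_x$ by
the tangent to $\log G_x$ at $\hat\eta$.
\item Move to a state $y\neq x$, with probability $Q(x,y)$ proportional to
$P(x,y)\nu(y)$. If $y\neq0$, set $x=y$ and return to step~2.
\item Lower $\hat\eta$ until $G_0(\hat\eta)\leq1$.
\end{enumerate}
Let $\hat\eta_n$ and $\mu^{(n)}$ be the values of $\hat\eta$ and $\nu$ after $n$
iterations.

\begin{theorem}\label{eigenthm}
Almost surely all paths terminate, $\hat\eta_n$ decreases to $\eta^*$, and
\[
(\hat\eta_n-\eta^*)+\|\mu^{(n)}-\mu^*\|=O\big((1-1/d)^n\big).
\]
The implied constant is random and depends on $P$.
\end{theorem}
\textbf{Proof.}
Below, $C$ denotes constants that depend on $P$ only.

\emph{Invariants.} At all times
\begin{equation}\label{invariant}
\hat\eta\geq\eta^*,\qquad \exp\ell_x(\eta^*)\leq\mu^*(x),\qquad
\numin\leq\nu(x)\leq\numax .
\end{equation}
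Indeed, the second property and the eigenvalue equation give
$G_x(\eta^*)\leq\mu^*(x)$ for all $x$. So the initial $\hat\eta$ is at least
$\eta^*$, and lowering never passes $\eta^*$. A tangent lies below $\log G_x$,
so step~2 preserves~\eqref{invariant}. A reset preserves it too, and does not
decrease $\ell_x(\eta^*)$.

\emph{Slopes and path lengths.} Let $q=P_{\min}\numin/\numax$. Every positive
entry of $Q$ is at least $q$. Let $j(x)$ be the length of a shortest path from
$x$ to $0$. Define $c_d,\ldots,c_1$ by $qc_j=1+\sum_{k>j}c_k$, and put
$f(x)=c_1+\cdots+c_{j(x)}$. With probability at least $q$ a move from $x\neq0$
decreases $f$ by $c_{j(x)}$, and no move increases it by more than
$\sum_{k>j(x)}c_k$. Hence $1+Qf(x)\leq f(x)$. The expected remaining length of a
path is therefore always at most $\max f$, and $\E[\tau^2]\leq C$ conditionally
on the earlier paths.

Write $\kappa(\eta)=-\log(\me^{-\eta}-P(x,x))$. Then $\kappa'\geq1$ and
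$\kappa''=\kappa'(\kappa'-1)$. When the tangent is taken,
\[
\kappa'(\hat\eta)=\frac{\me^{-\hat\eta}\,G_x(\hat\eta)}
{\sum_{y\neq x}P(x,y)\nu(y)}\leq\frac1q .
\]
The new slope is $\kappa'(\hat\eta)+\sum_yQ(x,y)t_y$, so $0\leq t_x\leq f(x)/q$
at all times, by induction. It follows that
\begin{equation}\label{curv}
(\log G_x)''\leq\kappa''+\max_yt_y^2\leq C\qquad\text{on $[\eta^*,\hat\eta]$.}
\end{equation}

\emph{Convergence of $\hat\eta$.} The number $\hat\eta$ decreases to a limit
$\eta_\infty\geq\eta^*$. Let $\underline\nu(x)\geq\numin$ be the lower limit of
$\nu(x)$ over time. Almost surely every $x\neq0$ is updated infinitely often.
Directly after such an update $\nu(x)\geq G_x(\hat\eta)$, and for $x=0$ this
holds at the end of every path. At these moments
\[
(\me^{-\eta_\infty}-P(x,x))\,\nu(x)\geq\sum_{y\neq x}P(x,y)\nu(y).
\]
Until the next one, $\log\nu(x)$ decreases by at most $C(\hat\eta-\eta_\infty)$,
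which tends to zero. Taking lower limits gives
$P\underline\nu\leq\me^{-\eta_\infty}\underline\nu$. Pairing with the positive
left eigenvector of $P$ shows $\me^{-\eta^*}\leq\me^{-\eta_\infty}$. So
$\eta_\infty=\eta^*$.

\emph{The rate.} The error is measured at the true value $\eta^*$. Let
\[
\epsilon(x)=\mu^*(x)\exp(-\ell_x(\eta^*))-1 .
\]
Then $\epsilon(0)=0$, and $0\leq\epsilon\leq C$ by~\eqref{invariant} and the
bound on the slopes. Resets do not increase $\epsilon$. Let $\Delta_n$ be the
value of $\sum_x\epsilon(x)$ after $n$ iterations, and let
$a_n=\hat\eta_n-\eta^*\leq C$. Since $G_0(\hat\eta_n)\leq1$ and
$\mu^{(n)}\geq\mu^*/(1+\Delta_n)$,
\begin{equation}\label{aDelta}
1\geq\me^{\hat\eta_n}(P\mu^{(n)})(0)\geq\frac{\me^{a_n}}{1+\Delta_n},
\qquad\text{so}\quad a_n\leq\Delta_n .
\end{equation}

Consider an update at $x$ during path $n+1$, where $\hat\eta-\eta^*\leq a_n$.
Let $Q^\circ(x,\cdot)$ be the distribution on $\{y\neq x\}$ proportional to
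$P(x,y)\exp\ell_y(\eta^*)$. The eigenvalue equation gives
$\mu^*(x)/G_x(\eta^*)=1+Q^\circ\epsilon(x)$. By~\eqref{curv}, the tangent falls
short of $\log G_x(\eta^*)$ by at most $Ca_n^2$. Furthermore,
$Q^\circ\leq\me^{Ca_n}Q$ by the bound on the slopes. So the new value satisfies
\[
\epsilon'(x)\leq Q^\circ\epsilon(x)+Ca_n^2
\leq Q\epsilon(x)+Ca_n\max\epsilon+Ca_n^2 .
\]
The first inequality shows that $\max\epsilon\leq\Delta_n+Cia_n^2$ after $i$
updates. Let $W_i$ be the value of $\sum_{y\neq X_i}\epsilon(y)$ on arrival at
the $i$th state $X_i$ of the path. Then
$W_{i+1}\leq W_i+\epsilon'(X_i)-\epsilon(X_{i+1})$. The second inequality and
\eqref{aDelta} give
\[
\E[W_{i+1}\mid\G_n,X_0,\ldots,X_i]\leq W_i+C(1+i)\,a_n\Delta_n
\qquad\text{on $\{i<\tau\}$.}
\]
Now $\Delta_{n+1}\leq W_\tau$ and $\E[W_0\mid\G_n]=(1-1/d)\Delta_n$. Summing over
$i<\tau$ and using $\E[\tau^2\mid\G_n]\leq C$ yields
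\[
\E[\Delta_{n+1}\mid\G_n]\leq(1-1/d+Ca_n)\,\Delta_n .
\]
Thus $\Delta_n/\prod_{k<n}(1-1/d+Ca_k)$ is a nonnegative supermartingale, and is
a.s.\ bounded. As $a_k\to0$, the sequence $\Delta_n$ decays exponentially, and
$\sum_ka_k<\infty$ by~\eqref{aDelta}. The product is then $O((1-1/d)^n)$, and so
are $\Delta_n$ and $a_n$. Finally,
$\|\log(\mu^{(n)}/\mu^*)\|\leq\Delta_n+Ca_n$.~\qed

\section{The Markov chain perspective}
\label{persp}
Desai and Glynn~\cite{DG} asked why exponential convergence should require
special purpose proofs, and pointed out that the iterates do not converge in
total variation. The proof in~\cite{meester} combines a drift inequality near
$\mu$ with a recurrence argument that rests on uniform integrability. For the
present algorithm the drift inequality~\eqref{contract} holds on the whole
parameter space, so no recurrence argument is needed.

Convergence in total variation can be recovered too, for the paths instead of
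the iterates. In the setting of Theorem~\ref{mainthm}\textbf{c}, compare the
joint law of \emph{all} paths from the $n$th onwards with that of independent
zero-variance paths from uniformly chosen nodes. By the chain rule and
convexity, the relative entropy is at most $\sum_{k\geq n}\E[H_k]$. By Pinsker's
inequality, the probabilities of any event under the two laws differ by at most
\[
\big((1-1/p)^nD_0/2\big)^{1/2}.
\]

The results have some limitations. They concern a different update and say
nothing about the value of $R_0$ for the algorithm of~\cite{meester}. The rates
are per path, and the cost of a path does depend on the chain, as quantified in
Theorem~\ref{mainthm}\textbf{b}. As in the earlier convergence theorems, the
model must contain $\mu$ and the normalizing constants $g_\alpha(x)$ must be
available. Under those conditions $\alpha^*$ could also be found by collocation
in~\eqref{inteq}, so the comparison made here is between sampling schemes.
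Finally, the barrier in Section~\ref{linear} is not explicit in general, and it
is left open whether the order $p^{-3}$ in Theorem~\ref{linthm} can be improved
to the order $p^{-1}$ obtained for interpolation models.

\end{document}
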